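# Substitutability and M♮-convexity on Unbounded Domains and in Mixed Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Farooq and Shioura proved that a function on the integer lattice with bounded effective domain is M♮-convex exactly when all of its linear perturbations induce substitutable choices. We replace boundedness by a finiteness condition that is necessary for M♮-convexity and holds for every convex-extensible function. This gives a characterization valid for all nonempty effective domains, in which substitutability need only be tested where choices are unique. Without the finiteness condition the equivalence fails, but the convex closure is still M♮-convex on the lattice if the function has an affine minorant.

We also treat lower semicontinuous functions of integer and real variables. Such a function satisfies the finiteness condition and is substitutable under all linear perturbations if and only if it is the sum of an M♮-convex function of the integer variables and a closed convex function of the real variables with submodular conjugate. The second summand is M♮-convex exactly when size monotonicity also holds under all linear perturbations.

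**Keywords:** stable matching, substitutability, discrete convex analysis, conjugate function, submodular function

## 1 Introduction

Deferred acceptance, from Gale–Shapley [13] to the schedule matching of Alkan–Gale [1], relies on substitutability: an agent who is offered less keeps whatever remains of its earlier choice. The M♮-convex functions of Murota–Shioura [18] supply a large class of such agents, and Eguchi–Fujishige–Tamura [6] and Fujishige–Tamura [11] built matching models on them. Once prices are allowed, no other functions qualify. This was shown by Farooq–Tamura [8] for set functions and by Farooq–Shioura [7] for functions on the integer lattice with bounded effective domain. This note extends their theorem to unbounded domains and to goods of which some are divisible.

Let a nonempty finite set $V$ be partitioned into $I$ and $J$, either of which may be empty, and put $\Omega=\mathbf Z^I\times\mathbf R^J$. We consider functions $f:\Omega\to\mathbf R\cup\{+\infty\}$ whose effective domain $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ is nonempty. For $z\in\Omega$, let $X^*(f,z)$ be the possibly empty set of minimizers of $f$ over $\{x\in\operatorname{dom}f\mid x\le z\}$. Write $\wedge,\vee$ for the componentwise minimum and maximum, and $x(V)=\sum_w x(w)$. Each of the following properties is required for all $z_1\ge z_2$ in $\Omega$.

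**(SC¹)** If $X^*(f,z_2)\ne\emptyset$, then each $x_1\in X^*(f,z_1)$ has some $x_2\in X^*(f,z_2)$ with $z_2\wedge x_1\le x_2$.

**(SC²)** If $X^*(f,z_1)\ne\emptyset$, then each $x_2\in X^*(f,z_2)$ has some $x_1\in X^*(f,z_1)$ with $z_2\wedge x_1\le x_2$.

**(SC⁰)** If $X^*(f,z_1)=\{x_1\}$ and $X^*(f,z_2)=\{x_2\}$, then $z_2\wedge x_1\le x_2$.

**(SM)** If $X^*(f,z_1)=\{x_1\}$ and $X^*(f,z_2)=\{x_2\}$, then $x_2(V)\le x_1(V)$.

The first two are the properties studied in [7], and each implies (SC⁰). The last is size monotonicity [1]. A subscript G means that the property holds for $f[p](x)=f(x)+\langle p,x\rangle$ for every $p\in\mathbf R^V$. The theorem of Farooq–Shioura [7, Theorem 1.1] says that, for $\Omega=\mathbf Z^V$ and bounded $\operatorname{dom}f$, M♮-convexity is equivalent to each of $(\mathrm{SC}^1_{\mathrm G})$ and $(\mathrm{SC}^2_{\mathrm G})$.

If $\operatorname{dom}f$ is unbounded in negative directions, the choice problems may have no solution, and substitutability may hold for that reason alone. The next condition controls this. Here $\chi_v$ is the $v$th unit vector.

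**(FIN)** Suppose that $x,z,x-t\chi_v\in\Omega$, $x\le z$, $t>0$, $\lambda\in\mathbf R$, and $f(x)+\lambda t<f(x-t\chi_v)$. Then, for some $p$ with $p(v)=\lambda$, the function $f[p]$ is bounded below on $\{y\in\Omega\mid y\le z\}$.

In words, if some units of $v$ are strictly worth buying at price $\lambda$, then the other goods can be priced so that the choice problem has a finite value. For lower semicontinuous $f$, the condition is immediate if $\operatorname{dom}f$ is bounded or $f$ grows superlinearly. It also holds for every convex-extensible function (Lemma 2.5). Our first result therefore contains the theorem of [7].

**Theorem 1.1.** *Let $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ be any function with $\operatorname{dom}f\neq\emptyset$. For each $i\in\{0,1,2\}$,*
$$f\text{ is M}^\natural\text{-convex}\iff(\mathrm{FIN})\text{ and }(\mathrm{SC}^i_{\mathrm G}).$$

For general $\Omega$, let $x_I,x_J$ denote the two parts of $x$, and consider the following structure.

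**(SEP)** $f(x)=\varphi(x_I)+\psi(x_J)$, where $\varphi$ is M♮-convex on $\mathbf Z^I$ and $\psi$ is a closed proper convex function on $\mathbf R^J$ with submodular conjugate.

**(SEP♮)** (SEP) holds with $\psi$ M♮-convex on $\mathbf R^J$.

**Theorem 1.2.** *Let $f:\Omega\to\mathbf R\cup\{+\infty\}$ be lower semicontinuous with $\operatorname{dom}f\ne\emptyset$. For each $i\in\{0,1,2\}$,*
$$(\mathrm{SEP})\iff(\mathrm{FIN})\text{ and }(\mathrm{SC}^i_{\mathrm G}),$$
$$(\mathrm{SEP}^\natural)\iff(\mathrm{FIN}),\ (\mathrm{SC}^i_{\mathrm G})\text{ and }(\mathrm{SM}_{\mathrm G}).$$

Thus, under (FIN), substitutability forces convexity in the real variables and excludes every interaction between a divisible and an indivisible good. The case $I=\emptyset$ of the second equivalence characterizes M♮-convexity in real variables.

Section 4 shows that (FIN) cannot be deleted from these theorems. Even without it, substitutability constrains the convex closure $\bar f$, the supremum of the affine minorants of $f$.

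**Theorem 1.3.** *Let $f:\Omega\to\mathbf R\cup\{+\infty\}$ be lower semicontinuous with $\operatorname{dom}f\ne\emptyset$. If $f$ has an affine minorant and satisfies $(\mathrm{SC}^0_{\mathrm G})$, then the restriction of $\bar f$ to $\Omega$ satisfies* (SEP). *In particular, this restriction is M♮-convex when $\Omega=\mathbf Z^V$.*

For real variables, the closest work is that of Galichon–Hsieh–Sylvestre [14]. They prove that a closed proper convex function has a submodular conjugate if and only if it has an exchange property, and they deduce that rejected quantities are monotone. The substitutability of $\psi$ in Theorem 1.2 is essentially their result. Their converse [14, Theorem 2.4] assumes convexity, assumes that the domain of the conjugate is a sublattice, and uses changes of prices as well as capacities. Ours compares two capacities at one price, and obtains convexity and the sublattice property as conclusions. Chen–Li [4] relate monotone solutions of box-constrained problems to their notion of S-convexity, with necessity under additional conditions. Size monotonicity of choices induced by M♮-concave functions is known; see Murota–Yokoi [21] and, for fractional choices, Imamura–Kawase [15].

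Our proof works with conjugate functions instead of the case analysis in [7], and draws on ideas from the theory of gross substitutes, whose relation to M♮-convexity goes back to [5, 12, 20]. Submodularity of the indirect utility appears in [2, 5], and the use of edge directions in [3, 5]. Lemma 3.5 below is akin to the consecutive integer property of Milgrom–Strulovici [16].

## 2 Preliminaries on M♮-convexity and Conjugacy

We put $\chi_0=0$, write $\mathbf 1$ for the all-one vector, and let $x^+=x\vee0$. The sets of positive and negative coordinates of $x$ are $\operatorname{supp}^+(x)$ and $\operatorname{supp}^-(x)$. Standard convex analysis [22] is used freely.

The conjugate of a function $h$ on a subset of $\mathbf R^W$ is $h^\bullet(p)=\sup_x\{\langle p,x\rangle-h(x)\}$ for $p\in\mathbf R^W$. Thus $\bar f=f^{\bullet\bullet}$. We call $f$ *convex-extensible* if $\bar f=f$ on $\Omega$.

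For $x\in\mathbf R^W$, let $\tilde x=(-x(W),x)\in\mathbf R^{\{0\}\cup W}$. A function $h$ on $\mathbf Z^W$ with nonempty effective domain is *M♮-convex* [18] if, for all $x,y\in\operatorname{dom}h$ and $u\in\operatorname{supp}^+(\tilde x-\tilde y)$, there is $v\in\operatorname{supp}^-(\tilde x-\tilde y)$ such that
$$h(x)+h(y)\ge h(x-\alpha(\chi_u-\chi_v))+h(y+\alpha(\chi_u-\chi_v))\tag{2.1}$$
with $\alpha=1$. By [18], this is equivalent to the definition used in [7]. A closed proper convex function on $\mathbf R^W$ is *M♮-convex* if the same holds with (2.1) required for all sufficiently small $\alpha>0$ [19]. A set is M♮-convex if its indicator function is.

On $\mathbf Z^W$, only finitely many $v$ are possible in (2.1). Hence a pointwise limit of M♮-convex functions is M♮-convex, provided it avoids $-\infty$ and has a nonempty effective domain.

**Theorem 2.1.** *Let $h:\mathbf Z^W\to\mathbf R\cup\{+\infty\}$ have a nonempty effective domain.*

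(i) ([17, Theorem 6.42]; [6, 11], [7, Theorem 3.1]) *If $h$ is M♮-convex, then it is convex-extensible and satisfies $(\mathrm{SC}^1_{\mathrm G})$ and $(\mathrm{SC}^2_{\mathrm G})$.*

(ii) ([17, Theorem 6.30], [7, Theorem 2.2]) *If $\operatorname{dom}h$ is bounded and $\arg\min h[p]$ is M♮-convex for all $p$, then $h$ is M♮-convex.*

**Theorem 2.2** ([19]). *A closed proper convex function on $\mathbf R^W$ is M♮-convex if and only if its conjugate $g$ satisfies, for all $p,q\in\mathbf R^W$ and $\alpha\ge0$,*
$$g(p)+g(q)\ge g((p-\alpha\mathbf 1)\vee q)+g(p\wedge(q+\alpha\mathbf 1)).\tag{2.2}$$

The case $\alpha=0$ of (2.2) is *submodularity*. We also need some facts on generalized polymatroids (g-polymatroids). An *integer box* is a bounded box with integer vertices.

**Theorem 2.3** ([9, 10], [17, Section 4.7]). *A nonempty polytope in $\mathbf R^W$ is a g-polymatroid if and only if each edge is parallel to $\chi_u-\chi_v$ for some $u,v\in W\cup\{0\}$. Integral g-polymatroids are preserved by Minkowski addition of an integer box and by nonempty intersection with an integer box. Their integer points form M♮-convex sets.*

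From now on, $f$ is lower semicontinuous on $\Omega$ and $\operatorname{dom}f\ne\emptyset$. For $z\in\Omega$, define
$$\pi_p(x)=\langle p,x\rangle-f(x),\qquad g_z(p)=\sup_{x\in\Omega,\ x\le z}\pi_p(x),\qquad D_z(p)=X^*(f[-p],z).$$
Call $z$ *feasible* if some $x\in\operatorname{dom}f$ has $x\le z$. Call it *admissible* if, moreover, $g_z$ is finite somewhere.

For admissible $z$, the function $g_z$ is closed proper convex. Let $U_z$ be the interior of $\operatorname{dom}g_z$, and put $F_z=g_z^\bullet$. Then $F_z$ is the convex closure of the restriction of $f$ to $\{x\le z\}$, and it equals $+\infty$ at every $x\not\le z$. A feasible $z'\le z$ is again admissible, and $U_{z'}\supseteq U_z$.

**Lemma 2.4.** *Let $z$ be admissible.*

(i) *$U_z$ is nonempty and upward closed. If $p\in\operatorname{dom}g_z$, then $p+\varepsilon\mathbf 1\in U_z$ for $\varepsilon>0$, and $g_z(p+\varepsilon\mathbf 1)\to g_z(p)$ as $\varepsilon\downarrow0$.*

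(ii) *For $p\in U_z$, the sets $\{x\le z\mid\pi_p(x)\ge c\}$ are compact, and $D_z(p)$ is nonempty and compact. If $p_k\to p$ and $x_k\in D_z(p_k)$, then $(x_k)$ is bounded and its accumulation points lie in $D_z(p)$.*

(iii) *For $p\in U_z$, we have $\partial g_z(p)=\operatorname{conv}D_z(p)$. In particular, $D_z(p)$ is a singleton for almost all $p\in U_z$.*

*Proof.* (i) Use the lower semicontinuity of $g_z$ and the inequality $g_z(p+d)\le g_z(p)+\langle d,z\rangle$ for $d\ge0$.

(ii) Choose $\varepsilon>0$ such that $g_z$ has a finite upper bound $C$ on $p+[-2\varepsilon,2\varepsilon]^V$. Adding $\varepsilon$ times the sign vector of $x$ to $q$ gives
$$\pi_q(x)\le C-\varepsilon\|x\|_1\qquad(x\le z,\ \|q-p\|_\infty\le\varepsilon).$$
The assertions follow from this bound, the lower semicontinuity of $f$, and the continuity of $g_z$ on $U_z$.

(iii) For $x\in D_z(p)$ and $x_\theta\in D_z(p+\theta d)$ with small $\theta>0$,
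$$\langle d,x\rangle\le\frac{g_z(p+\theta d)-g_z(p)}{\theta}\le\langle d,x_\theta\rangle.$$
By (ii), the directional derivative of $g_z$ at $p$ is therefore the support function of $D_z(p)$. Finally, a finite convex function is differentiable almost everywhere. □

**Lemma 2.5.** *A convex-extensible function satisfies* (FIN). *Under* (FIN), *every feasible $z$ is admissible.*

*Proof.* Let $f$ be convex-extensible, and take $x,z,t,v,\lambda$ as in (FIN). Some affine minorant $\ell=c-\langle q,\cdot\rangle$ of $f$ satisfies
$$\ell(x-t\chi_v)>f(x)+\lambda t\ge\ell(x)+\lambda t.$$
Hence $q(v)>\lambda$. Let $p$ be obtained from $q$ by lowering $q(v)$ to $\lambda$. Then $f[p](y)\ge c-(q(v)-\lambda)z(v)$ for all $y\le z$.

For the second assertion, apply (FIN) with any $x\le z$ in $\operatorname{dom}f$, with $t=1$, and with $\lambda$ sufficiently negative. □

## 3 Proofs

The results of Section 1 rest on two theorems.

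**Theorem 3.1.** (SEP) *implies* (FIN), $(\mathrm{SC}^1_{\mathrm G})$ *and* $(\mathrm{SC}^2_{\mathrm G})$. *Moreover,* (SEP♮) *implies* $(\mathrm{SM}_{\mathrm G})$.

**Theorem 3.2.** *Suppose that $f$ satisfies $(\mathrm{SC}^0_{\mathrm G})$, and let $z$ be admissible.*

(i) *The restriction of $F_z$ to $\Omega$ satisfies* (SEP). *It satisfies* (SEP♮) *if $f$ satisfies $(\mathrm{SM}_{\mathrm G})$.*

(ii) *If $f$ satisfies* (FIN), *then $F_z(y)=f(y)$ for all $y\in\Omega$ with $y\le z$.*

We prove these in Sections 3.1–3.3 and combine them in Section 3.4.

### 3.1 Proof of "(SEP) ⟹ (FIN) and substitutability"

The next lemma is due to Galichon–Hsieh–Sylvestre [14, Theorem 2.3]. We include a proof for completeness.

**Lemma 3.3.** *Let $\psi$ be closed proper convex with submodular conjugate. For $x,y\in\operatorname{dom}\psi$ and $0\le d\le(x-y)^+$, there is $e$ with $0\le e\le(y-x)^+$ and*
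$$\psi(x-d+e)+\psi(y+d-e)\le\psi(x)+\psi(y).$$

*Proof.* Put $g=\psi^\bullet$. The left side is the supremum over $p,q\in\operatorname{dom}g$ of
$$L(e;p,q)=\langle p,x\rangle+\langle q,y\rangle+\langle q-p,d-e\rangle-g(p)-g(q).$$
Given $p,q$, let $e$ equal $(y-x)^+$ on $\operatorname{supp}^+(q-p)$ and zero elsewhere. Then $\langle q-p,d-e\rangle\le\langle(q-p)^+,x-y\rangle$. By submodularity,
$$L(e;p,q)\le\langle p\vee q,x\rangle-g(p\vee q)+\langle p\wedge q,y\rangle-g(p\wedge q)\le\psi(x)+\psi(y).$$
The function $L$ is affine in $e$, which ranges over a compact box, and is concave and upper semicontinuous in $(p,q)$. The minimax theorem [23] gives one $e$ that works for all $p,q$. □

*Proof of Theorem 3.1.* By Theorem 2.1 (i), a function with (SEP) is convex-extensible, so (FIN) holds. Both (SEP) and (SEP♮) are invariant under linear perturbations. Also,
$$X^*(f,z)=X^*(\varphi,z_I)\times X^*(\psi,z_J).$$
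It thus suffices to treat the two summands separately, at $p=0$. Theorem 2.1 (i) gives (SC¹) and (SC²) for $\varphi$.

For $\psi$, let $z_1\ge z_2$, $x\in X^*(\psi,z_1)$ and $y\in X^*(\psi,z_2)$. Given $d$, take $e$ from Lemma 3.3 and put $x'=x-d+e$ and $y'=y+d-e$. Note that $x'\le x\vee y\le z_1$.

For (SC¹), choose $d=((z_2\wedge x)-y)^+$. Then $z_2\wedge x\le y'\le z_2$. Since $\psi(x')\ge\psi(x)$, we get $\psi(y')\le\psi(y)$, so $y'\in X^*(\psi,z_2)$.

For (SC²), let $d(w)=(x-y)^+(w)$ if $y(w)<z_2(w)$, and $d(w)=0$ otherwise. Then $z_2\wedge x'\le y$. For small $\theta>0$ we have $y+\theta(d-e)\le z_2$, so the optimality of $y$ and convexity give $\psi(y')\ge\psi(y)$. Hence $\psi(x')\le\psi(x)$ and $x'\in X^*(\psi,z_1)$.

For (SM), let $h$ be M♮-convex on $\mathbf Z^W$ or $\mathbf R^W$, with unique choices $x$ from $z_1$ and $y$ from $z_2$. If $y(W)>x(W)$, we can apply (2.1) with $u=0$. This gives points $x+\alpha\chi_v\le x\vee y\le z_1$ and $y-\alpha\chi_v\le z_2$ whose values sum to at most $h(x)+h(y)$, contrary to uniqueness. □

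### 3.2 Proof of "$(\mathrm{SC}^0_{\mathrm G})$ ⟹ $F_z$ satisfies (SEP)"

Assume $(\mathrm{SC}^0_{\mathrm G})$ and fix an admissible $z$. We first pass from unique choices to arbitrary ones (Lemmas 3.4–3.6). We then determine the structure of $g_z$ (Lemmas 3.7 and 3.8), and finally take conjugates (Lemma 3.9).

**Lemma 3.4.** *Let $z'\le z$ be feasible, $p\in U_z$ and $d\in\mathbf R^V$. There are a maximizer $x$ of $\langle d,\cdot\rangle$ over $D_z(p)$ and a point $x'\in D_{z'}(p)$ with $z'\wedge x\le x'$. Under $(\mathrm{SM}_{\mathrm G})$, they can be chosen to satisfy $x'(V)\le x(V)$ as well.*

*Proof.* By Lemma 2.4 (iii), we can choose $d_k\to d$ so that, for large $k$, the price $p_k=p+d_k/k$ lies in $U_z$ and has unique choices $x_k\in D_z(p_k)$ and $x_k'\in D_{z'}(p_k)$. Then $z'\wedge x_k\le x_k'$, and $x_k'(V)\le x_k(V)$ under $(\mathrm{SM}_{\mathrm G})$.

For $y\in D_z(p)$, adding the optimality inequalities of $x_k$ and $y$ gives $\langle d_k,x_k-y\rangle\ge0$. Pass to a convergent subsequence by Lemma 2.4 (ii). □

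**Lemma 3.5.** *Let $p\in U_z$ and $v\in V$. Let $\alpha$ and $\beta$ be the minimum and maximum of $x(v)$ over $D_z(p)$. Let $t\in[\alpha,\beta]$, with $t$ an integer if $v\in I$. Then there are $x,x'\in D_z(p)$ with*
$$x(v)=\beta,\qquad x'(v)=t,\qquad x'(w)\ge x(w)\quad(w\ne v).$$

*Proof.* Obtain $z'$ from $z$ by lowering $z(v)$ to $t$. Some point of $D_z(p)$ lies below $z'$, so $D_{z'}(p)\subseteq D_z(p)$. Apply Lemma 3.4 with $d=\chi_v$. □

The next lemma is a form of the gross substitutes property. It allows the lower price vector $r$ to lie outside $\operatorname{dom}g_z$, which is what lets us handle unbounded domains.

**Lemma 3.6.** *Let $q\in U_z$ and $r\le q$, and let $y\in\operatorname{dom}f$ satisfy $y\le z$. There are $x\in D_z(q)$ and $x'\in\Omega$ with $x'\le z$ such that*
$$\pi_r(x')\ge\pi_r(y),\qquad x'(w)\ge x(w)\ \text{ whenever } r(w)=q(w).$$
*Under $(\mathrm{SM}_{\mathrm G})$, we may also require $x'(V)\le x(V)$.*

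*Proof.* Let $z'$ agree with $y$ on $\operatorname{supp}^+(q-r)$ and with $z$ elsewhere. Then $y\le z'\le z$. Take $x,x'$ from Lemma 3.4 at the price $q$. The componentwise inequalities follow from $z'\wedge x\le x'$. Moreover, $\pi_q(x')\ge\pi_q(y)$ and $\langle q-r,x'\rangle\le\langle q-r,y\rangle$. Subtracting gives $\pi_r(x')\ge\pi_r(y)$. □

**Lemma 3.7.** *We have $U_z=\prod_{w\in V}(a_w,+\infty)$ for some $a_w\in\mathbf R\cup\{-\infty\}$. The function $g_z$ is submodular on $\mathbf R^V$. Under $(\mathrm{SM}_{\mathrm G})$, it satisfies* (2.2).

*Proof.* Let $p,q\in U_z$, and put $r=p\wedge q$ and $d=p-r$. Then $d\ge0$, and $d$ vanishes wherever $r(w)\ne q(w)$. For every $y\le z$ in $\operatorname{dom}f$, Lemma 3.6 gives
$$\pi_r(y)\le\pi_r(x')=\pi_p(x')-\langle d,x'\rangle\le g_z(p)-\min_{x\in D_z(q)}\langle d,x\rangle.$$
The right side is finite and independent of $y$, so $r\in\operatorname{dom}g_z$. Applying this to $p-\varepsilon\mathbf 1$ and $q-\varepsilon\mathbf 1$ for small $\varepsilon>0$ shows that $r\in U_z$. Thus $U_z$ is open, upward closed, and closed under $\wedge$. It therefore has the stated form, with $a_w=\inf\{p(w)\mid p\in U_z\}$.

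For $\theta\in[0,1]$, apply Lemma 3.6 to $r+\theta d\le q+\theta d$, with $y\in D_z(r+\theta d)$. We obtain $x'\in D_z(r+\theta d)$ and $x\in D_z(q+\theta d)$ with $\langle d,x'\rangle\ge\langle d,x\rangle$. For almost all $\theta$, these two numbers are the derivatives of the convex functions $\theta\mapsto g_z(r+\theta d)$ and $\theta\mapsto g_z(q+\theta d)$. Integration gives
$$g_z(p)-g_z(p\wedge q)\ge g_z(p\vee q)-g_z(q).$$

Now assume $(\mathrm{SM}_{\mathrm G})$. For any $r\le r'$ in $U_z$, the same argument in the direction $\mathbf 1$, using $x'(V)\le x(V)$, gives
$$g_z(r+\alpha\mathbf 1)-g_z(r)\le g_z(r'+\alpha\mathbf 1)-g_z(r')\qquad(\alpha\ge0).$$
Take $r=q$ and $r'=(p-\alpha\mathbf 1)\vee q$, and add the submodular inequality for $p$ and $q+\alpha\mathbf 1$. Since $r'+\alpha\mathbf 1=p\vee(q+\alpha\mathbf 1)$, the result is (2.2) on $U_z$.

Finally, let $p,q\in\operatorname{dom}g_z$. Apply the inequalities just proved to $p+\varepsilon\mathbf 1$ and $q+\varepsilon\mathbf 1$, and let $\varepsilon\downarrow0$. Lemma 2.4 (i) and lower semicontinuity give them for $p,q$. They are trivial if $p$ or $q$ is outside $\operatorname{dom}g_z$. □

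Write $U_z=U^I\times U^J$.

**Lemma 3.8.** *For all $p,q\in\mathbf R^V$,*
$$g_z(p)+g_z(q)=g_z(p_I,q_J)+g_z(q_I,p_J).\tag{3.1}$$
*Consequently, $g_z(p)=g^I(p_I)+g^J(p_J)$ with $g^I,g^J$ closed proper convex. For every $b\in U^I$, the set $\partial g^I(b)$ is a bounded integral g-polymatroid.*

*Proof.* For each $k\in\mathbf Z^I$ that is the $I$-part of some $x\le z$ in $\operatorname{dom}f$, define
$$\gamma_k(s)=\sup\{\langle s,x_J\rangle-f(x)\mid x\le z,\ x_I=k\}.$$
These countably many convex functions are finite on $U^J$. Hence almost every $s\in U^J$ is *generic*, meaning that all of them are differentiable at $s$. If $J=\emptyset$, we regard the single point of $U^J$ as generic.

Fix a generic $s$, and let $b\in U^I$. If $x\in D_z(b,s)$ and $x_I=k$, then $x_J$ is a subgradient of $\gamma_k$ at $s$, so $x_J=\nabla\gamma_k(s)$. Thus $x$ is determined by $x_I$, in a way that does not depend on $b$. The compact set $D_z(b,s)$ is therefore finite. For $v\in J$, its projection on the $v$th axis is a real interval by Lemma 3.5, and hence a single point. So all points of $D_z(b,s)$ have the same $J$-part.

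Lemma 2.4 (ii) and the discreteness of $\mathbf Z^I$ also give
$$D_z(b',s)\subseteq D_z(b,s)\quad\text{for all }b'\text{ sufficiently near }b.\tag{3.2}$$
The common $J$-part is therefore locally constant in $b$, and so constant on $U^I$. By Lemma 2.4 (iii), it is the gradient of $g_z(b,\cdot)$ at $s$.

It follows that, for $b,b'\in U^I$, the locally Lipschitz function $g_z(b,\cdot)-g_z(b',\cdot)$ has gradient zero almost everywhere on $U^J$. It is thus constant, which proves (3.1) on $U_z$. The inequality "$\ge$" in (3.1) extends to all $p,q$ by the last step of the proof of Lemma 3.7. Applying it to $(p_I,q_J)$ and $(q_I,p_J)$ gives "$\le$".

Choose $(b^0,s^0)\in U_z$ with $s^0$ generic, and set
$$g^I=g_z(\cdot,s^0),\qquad g^J=g_z(b^0,\cdot)-g_z(b^0,s^0).$$
By (3.1), these give the decomposition. Let $B(b)=\{x_I\mid x\in D_z(b,s^0)\}$. Then $\partial g^I(b)=\operatorname{conv}B(b)$ is an integral polytope.

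By (3.2), for small $\varepsilon>0$ the set $B(b+\varepsilon d)$ consists of the maximizers of $\langle d,\cdot\rangle$ over $B(b)$. So each edge of $\operatorname{conv}B(b)$ equals $\operatorname{conv}B(b')$ for some $b'\in U^I$. Let $e$ be a primitive integer vector parallel to this edge, and suppose that $e(v)\ne0$. Lemma 3.5 with $t=\beta-1$ gives two points of $B(b')$ whose difference is $-1$ at $v$ and nonnegative elsewhere. This difference is an integer multiple of $e$, so it is $\pm e$.

Hence $|e(v)|=1$, and no other component of $e$ has the sign of $e(v)$. As this holds whenever $e(v)\neq0$, we have $e=\chi_u-\chi_w$ for some $u,w\in I\cup\{0\}$. Theorem 2.3 completes the proof. □

**Lemma 3.9.** *The restriction of $(g^I)^\bullet$ to $\mathbf Z^I$ is M♮-convex.*

*Proof.* For a compact box $K\subset U^I$, put
$$H_K(x)=\max_{b\in K}\{\langle b,x\rangle-g^I(b)\}\qquad(x\in\mathbf R^I).$$
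This is a finite convex function whose subgradients lie in $K$. For $b\in K$, the minimizers of $H_K[-b]$ form the set $\partial g^I(b)+N_K(b)$. Here $N_K(b)$ is the normal cone of $K$ at $b$, a product of cones in the coordinate axes.

Let $Q$ be an integer box, let $c\in\mathbf R^I$, and let $x^0$ minimize $H_K[-c]$ over $Q$. By the optimality condition, there is $b\in\partial H_K(x^0)$ such that $x^0$ minimizes $\langle b-c,\cdot\rangle$ over $Q$. Since $H_K[-c]=H_K[-b]+\langle b-c,\cdot\rangle$ and $x^0$ minimizes both summands, the set of all minimizers over $Q$ is
$$(\partial g^I(b)+N_K(b))\cap Q',$$
where $Q'$ is the face of $Q$ minimizing $\langle b-c,\cdot\rangle$. This set is unchanged if $N_K(b)$ is replaced by its intersection with a large integer cube. By Lemma 3.8 and Theorem 2.3, it is an integral g-polymatroid. Its integer points therefore form an M♮-convex set, and they are exactly the minimizers over $Q\cap\mathbf Z^I$.

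By Theorem 2.1 (ii), $H_K$ is M♮-convex on $Q\cap\mathbf Z^I$. Since $Q$ is arbitrary, it is M♮-convex on $\mathbf Z^I$.

Now let $K$ increase to $U^I$, the interior of $\operatorname{dom}g^I$. Then $H_K$ increases pointwise to $(g^I)^\bullet$. This limit is finite at the integer points of $\partial g^I(b)$ for $b\in U^I$, so its restriction to $\mathbf Z^I$ is M♮-convex. □

*Proof of Theorem 3.2* (i). By Lemma 3.8,
$$F_z(x)=(g^I)^\bullet(x_I)+(g^J)^\bullet(x_J).$$
The first summand is M♮-convex on $\mathbf Z^I$ by Lemma 3.9. The conjugate of the second is $g^J$, which is submodular by Lemma 3.7. Under $(\mathrm{SM}_{\mathrm G})$, apply (2.2) for $g_z$ to two vectors with the same $I$-part $b^0$. This gives (2.2) for $g^J$, and Theorem 2.2 applies. □

### 3.3 Proof of "(FIN) and $(\mathrm{SC}^0_{\mathrm G})$ ⟹ $F_z=f$ below $z$"

Assume both conditions, so that every feasible vector is admissible. Let $z$ be feasible, and take $a_w$ from Lemma 3.7.

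Suppose that $a_w>-\infty$ and $\mu<a_w$. By Lemma 2.4 (i), no $p\in\operatorname{dom}g_z$ has $p(w)=\mu$. The conclusion of (FIN) thus fails for $\lambda=-\mu$, and so does its hypothesis. Letting $\mu\uparrow a_w$, we obtain
$$f(x-\tau\chi_w)\le f(x)-a_w\tau\qquad(x\le z,\ \tau>0,\ x,\,x-\tau\chi_w\in\Omega).\tag{3.3}$$
By (3.3), $g_{z'}(p)=+\infty$ whenever $z'\le z$ is feasible and $p(w)<a_w$. Hence
$$U_{z'}=U_z\quad\text{for all feasible }z'\le z.\tag{3.4}$$

**Lemma 3.10.** *Let $y\in\Omega$ satisfy $y\le z$ and $F_z(y)<+\infty$. Obtain $z'$ from $z$ by lowering one component $z(v)$ to $t=y(v)$. Then $z'$ is feasible and $F_{z'}(y)\le F_z(y)$.*

*Proof.* Fix $p\in U_z$, and put $m=\langle p,y\rangle-F_z(y)$. It suffices to prove $g_{z'}(p)\ge m$. Indeed, this shows that $z'$ is feasible, and by (3.4) the supremum defining $F_{z'}(y)$ may be taken over $U_z$.

Let $s^*=p(v)-a_v\in(0,+\infty]$. For $0\le s<s^*$, the price $p_s=p-s\chi_v$ lies in $U_z$. Since $g_z(p_s)\ge\langle p_s,y\rangle-F_z(y)$, we have
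$$\pi_p(x)\ge m+s\,(x(v)-t)\qquad(x\in D_z(p_s)).\tag{3.5}$$

(Case 1: some $D_z(p_s)$ contains a point with $x(v)\le t$.) By Lemma 2.4 (ii), there is a least such $s$. If $s=0$, then (3.5) finishes the proof. If $s>0$, a limit from the left shows that $D_z(p_s)$ also contains a point with $x(v)\ge t$. Lemma 3.5 then gives a point of $D_z(p_s)$ with $x(v)=t$, and (3.5) again suffices.

In the remaining cases, choose $x_s\in D_z(p_s)$ for each $s$, and put $\tau_s=x_s(v)-t$. Then $0<\tau_s\le z(v)-t$.

(Case 2: $s^*<+\infty$.) The point $x_s-\tau_s\chi_v$ lies in $\Omega$ and below $z'$. By (3.3) and (3.5),
$$\pi_p(x_s-\tau_s\chi_v)\ge\pi_p(x_s)-s^*\tau_s\ge m-(s^*-s)\tau_s.$$
Let $s\uparrow s^*$.

(Case 3: $s^*=+\infty$.) By (3.5), all $x_s$ lie in the compact set $\{x\le z\mid\pi_p(x)\ge m\}$, and $s\tau_s\le g_z(p)-m$. An accumulation point as $s\to+\infty$ lies in this set and below $z'$. □

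**Lemma 3.11.** *For every feasible $y\in\Omega$, we have $f(y)\le F_y(y)$.*

*Proof.* We may assume $F_y(y)<+\infty$. Fix $p\in U_y$, and take $x_s\in D_y(p+s\mathbf 1)$ for $s>0$. Then
$$F_y(y)\ge f(x_s)+\langle p,y-x_s\rangle+s\|y-x_s\|_1\ge\langle p,y\rangle-g_y(p)+s\|y-x_s\|_1.$$
Thus $x_s\to y$ as $s\to+\infty$. The first inequality and the lower semicontinuity of $f$ give the claim. □

*Proof of Theorem 3.2* (ii). We always have $F_z(y)\le f(y)$, so we may assume $F_z(y)<+\infty$. Use Lemma 3.10 to lower the components of $z$ to those of $y$, one at a time. Then $y$ is feasible, and Lemma 3.11 gives $f(y)\le F_y(y)\le F_z(y)$. □

### 3.4 Proofs of the main theorems

*Proof of Theorems 1.1 and 1.2.* The first theorem is the case $J=\emptyset$ of the second. The implications "⟹" follow from Theorem 3.1.

For the converses, we may assume (FIN) and $(\mathrm{SC}^0_{\mathrm G})$. Fix $x^0\in\operatorname{dom}f$, and put
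$$\varphi=f(\cdot,x^0_J),\qquad\psi=f(x^0_I,\cdot)-f(x^0).$$
Let $z=n\mathbf 1\ge x^0$ with $n$ an integer. By Theorem 3.2, the truncation of $f$ to $\{x\le z\}$ satisfies (SEP). Up to additive constants, its two summands are the truncations of $\varphi$ and $\psi$.

Letting $n\to\infty$ shows that $f(x)=\varphi(x_I)+\psi(x_J)$, that $\varphi$ is M♮-convex, and that $\psi$ is convex. The function $\psi$ is proper, and it is closed because $f$ is lower semicontinuous. Its conjugate is the increasing limit of the conjugates of its truncations, and so is submodular. Under $(\mathrm{SM}_{\mathrm G})$, inequality (2.2) passes to the limit in the same way, and Theorem 2.2 gives (SEP♮). □

*Proof of Theorem 1.3.* Since $f$ has an affine minorant, there is $p^0\in\operatorname{dom}f^\bullet$, and $n\mathbf 1$ is admissible for all large integers $n$. The functions $g_{n\mathbf 1}$ increase to $f^\bullet$. Hence $f^\bullet$ is submodular and satisfies (3.1). Put
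$$h^I=f^\bullet(\cdot,p^0_J),\qquad h^J=f^\bullet(p^0_I,\cdot)-f^\bullet(p^0).$$
Then $\bar f(x)=(h^I)^\bullet(x_I)+(h^J)^\bullet(x_J)$, and $h^J$ is closed, proper, convex and submodular. It remains to show that $(h^I)^\bullet$ is M♮-convex on $\mathbf Z^I$.

Let $h_n=g_{n\mathbf 1}(\cdot,p^0_J)$, and let $\varphi_n$ be the restriction of $h_n^\bullet$ to $\mathbf Z^I$. The function $h_n$ differs by a constant from the function $g^I$ of Lemma 3.8 for $z=n\mathbf 1$. So $\varphi_n$ is M♮-convex by Lemma 3.9. Also $\varphi_n^\bullet=h_n$, because $h_n$ is a supremum of affine functions with integer slopes.

The functions $\varphi_n$ decrease to a function $\varphi\ge(h^I)^\bullet>-\infty$, which is therefore M♮-convex. Its conjugate is $\sup_nh_n=h^I$. By Theorem 2.1 (i), $\varphi$ is convex-extensible, so $\varphi=(h^I)^\bullet$ on $\mathbf Z^I$. □

## 4 Concluding Remarks

Neither equivalence in the theorem of Farooq–Shioura survives if boundedness is simply deleted, even for nonnegative functions.

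**Example 4.1.** Let $f$ be the indicator function of
$$S=\{x\in\mathbf Z^2\mid x\le0,\ x(1)x(2)=0\}.$$
The points $(0,-2)$ and $(-2,0)$ violate (2.1), so $f$ is not M♮-convex.

To test substitutability, we may replace each feasible $z$ by $z\wedge0\in S$. For $z\in S$, the set $X^*(f[p],z)$ contains $z$ whenever it is nonempty. This gives $(\mathrm{SC}^1_{\mathrm G})$, and it gives $(\mathrm{SC}^2_{\mathrm G})$ when $x_2=z_2$ or $z_1=z_2$. In the remaining case, $z_1,z_2,x_2$ lie on one half-axis, along which $f[p]$ vanishes. Then $x_1=x_2$ is a valid choice.

So $f$ satisfies both properties. In agreement with Theorem 1.3, its convex closure is the indicator function of the nonpositive quadrant.

**Example 4.2.** On $\mathbf Z$, let $f(x)=1$ for $x<0$, $f(0)=0$, and $f(x)=+\infty$ for $x>0$. The set $X^*(f[p],z)$ is empty for $p>0$ and contains $z\wedge0$ for $p\le0$. Thus $(\mathrm{SC}^1_{\mathrm G})$ holds. However, (SC²) fails for $z_1=0$, $z_2=-1$ and $x_2=-2$.

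The affine minorant in Theorem 1.3 is also needed. The function $f(x)=-x^2$ on $\mathbf Z$ is substitutable because no choice exists, and $\bar f=-\infty$. Theorem 1.3 gives a necessary condition only, and we do not describe all substitutable functions that violate (FIN).

The last two examples illustrate how real variables differ from integer ones.

**Example 4.3.** The indicator function of $\{x\in\mathbf R^2\mid x\ge0,\ x(1)+2x(2)\le2\}$ has the submodular conjugate $\max\{0,2p(1),p(2)\}$. It therefore satisfies $(\mathrm{SC}^1_{\mathrm G})$ and $(\mathrm{SC}^2_{\mathrm G})$. At $p=(-1,-3)$, the choices from $(2,1)$ and $(2,0)$ are $(0,1)$ and $(2,0)$, so $(\mathrm{SM}_{\mathrm G})$ fails. Size monotonicity is thus needed in the second equivalence of Theorem 1.2, although it is redundant for $J=\emptyset$.

**Example 4.4.** The indicator function of $\{x\ge0\mid x(1)+x(2)\le1\}$ is M♮-convex both on $\mathbf Z^2$ and on $\mathbf R^2$. On $\mathbf Z\times\mathbf R$ it does not satisfy (SEP). Accordingly, at $p=(-1,-2)$ the choices from $(1,1)$ and $(1,1/4)$ are $(0,1)$ and $(1,0)$, in violation of $(\mathrm{SC}^0_{\mathrm G})$.
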